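# Monotonic Analysis over Cones: A Short Proof of the Representation of ICR Functions

Claude

*Autonomous unpublished manuscript*

Dutta, Martínez-Legaz and Rubinov represented the increasing and co-radiant (ICR) functions over an ordered cone as suprema of elementary functions. This note proves their theorem directly from the definitions, with no auxiliary results and no distinction of cases. The proof applies to functions with values in $[0,+\infty]$, and requires only a reflexive and transitive relation that is preserved by positive scalars. The infimal representation, and the description of the sets that are closed under the left and right polarities, are obtained under the same hypotheses.

*Keywords:* Monotonic analysis, ICR functions, Abstract convexity, Supremal generators, Polarity

*Mathematics Subject Classification:* 26B25, 26A48

## 1. Introduction

Convex duality rests on the possibility of recovering a function from its affine minorants. *Abstract Convexity* asks which classes of functions can be recovered in the same way from other elementary functions, and *Monotonic Analysis* takes up this question for classes of increasing functions; see [6]. For *Increasing and Co-radiant* (ICR) functions over a general ordered cone, the answer is the main result of Dutta, Martínez-Legaz and Rubinov [2, Theorem 3.5]. Related theories have since been developed over ordered topological vector spaces [1] and for set-valued mappings between orthants [3].

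The only earlier proof we know in the generality of [2] is the original one. It defines the elementary functions through the largest $\lambda\in[0,1]$ with $\lambda y\le x$, and evaluates the given function at the extremal point $\lambda y$. It must therefore show that the largest multiplier exists, which takes additional assumptions on the order, and it treats zero and infinite values separately.

In this note we never select a largest multiplier. We collect the contributions of all admissible multipliers in one set of positive numbers. For an ICR function $f$, this set turns out to be exactly $\{\beta\in\mathbb R:0<\beta\le f(x)\}$, and the theorem follows on taking its supremum. The preparatory results of [2] are then unnecessary, as are three of its four standing assumptions.

The elementary functions, the use of the positive hypograph as index set and the test point $y=x$ all come from [2]. The two inclusions in (4) below are the set-valued forms of monotonicity and co-radiance studied by Jordán and Martínez-Legaz, and our sets $V_S(x)$ resemble their co-radiant hull [3, Definitions 10 and 11, Proposition 12]. Singer and Nitica define residuation by a supremum in place of a maximum in [7, Definition 6]. The representation itself follows the pattern of McShane's formula for Lipschitz functions [5] and of the Yoneda lemma for generalized metric spaces [4]. No result of these papers is used in our proofs.

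Section 2 fixes the definitions, and Section 3 contains the whole proof of the main theorem. Sections 4 and 5 apply the same argument to the infimal representation and to polarity. All suprema and infima are taken in $[0,+\infty]$, so that $\sup\emptyset=0$ and $\inf\emptyset=+\infty$. We write $\mathbb R_{++}:=(0,+\infty)$.

## 2. Preliminaries: ICR functions

Let $C$ be a cone in a real vector space, that is, a nonempty set stable under multiplication by positive scalars. Let $\le$ be a reflexive and transitive relation on $C$. Our only further hypothesis, in force throughout, is the following.

**Assumption 2.1.** If $x,y\in C$ and $x\le y$, then $\lambda x\le\lambda y$ for every $\lambda>0$.

In [2] it is also required that $\lambda x\le x$ for $0<\lambda\le1$, that $\lambda_ky\le x$ and $\lambda_k\to1$ imply $y\le x$, and that $0$ be the least element if it belongs to $C$. These are Assumptions 2.2–2.4 of that paper, and we impose none of them.

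A function $f:C\to[0,+\infty]$ is *ICR* when it is both

- *increasing*: $f(x)\le f(x')$ whenever $x\le x'$;
- *co-radiant*: $tf(x)\le f(tx)$ for all $x\in C$ and $t\in(0,1]$.

Applying the last inequality at the point $sx$ with $t=1/s$, and conversely, shows that co-radiance is equivalent to $f(sx)\le sf(x)$ for all $x\in C$ and $s\ge1$.

The *positive hypograph* and the *positive epigraph* of $f$ are

$$\operatorname{hypo}^+f:=\{(y,\alpha)\in C\times\mathbb R_{++}:\alpha\le f(y)\},$$

$$\operatorname{epi}^+f:=\{(y,\alpha)\in C\times\mathbb R_{++}:f(y)\le\alpha\}.$$

## 3. The supremal generator approach

For $x,y\in C$ put

$$c_y(x):=\sup\{\lambda\in(0,1]:\lambda y\le x\}, \tag{1}$$

and let $\mathcal L:=\{\alpha c_y:y\in C,\ \alpha\in\mathbb R_{++}\}$. Under the assumptions of [2], $c_y(x)$ is the number $c(x,y)$ of [2, (8)], so $\mathcal L$ is the class of elementary functions considered there. A function is *$\mathcal L$-convex* if it is the pointwise supremum of a subset of $\mathcal L$.

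**Theorem 3.1.** *Let $f:C\to[0,+\infty]$. Then $f$ is ICR if and only if it is $\mathcal L$-convex, that is, for some $S\subseteq C\times\mathbb R_{++}$,*

$$f(x)=\sup_{(y,\alpha)\in S}\alpha c_y(x)\qquad(x\in C). \tag{2}$$

*In that case one may take $S=\operatorname{hypo}^+f$.*

**Proof.** By (1), the right-hand side of (2) is the supremum of the set

$$V_S(x):=\{\lambda\alpha:(y,\alpha)\in S,\ \lambda\in(0,1],\ \lambda y\le x\}. \tag{3}$$

Let $x\le x'$ and $t\in(0,1]$. From $\lambda y\le x$ we get $\lambda y\le x'$ by transitivity, and $(t\lambda)y\le tx$ by Assumption 2.1. Hence

$$V_S(x)\subseteq V_S(x'),\qquad tV_S(x)\subseteq V_S(tx). \tag{4}$$

Taking suprema shows that every function of the form (2) is ICR.

Conversely, let $f$ be ICR and $S=\operatorname{hypo}^+f$. Then

$$V_S(x)=\{\beta\in\mathbb R_{++}:\beta\le f(x)\}. \tag{5}$$

Indeed, each element $\lambda\alpha$ of (3) satisfies $\lambda\alpha\le\lambda f(y)\le f(\lambda y)\le f(x)$, and each $\beta$ on the right of (5) arises from $(y,\alpha)=(x,\beta)$ and $\lambda=1$. Taking suprema in (5) gives (2). □

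**Remark 3.2.** The set in (5) is empty when $f(x)=0$ and equals $\mathbb R_{++}$ when $f(x)=+\infty$, so these values need no separate argument. The product $0\cdot(+\infty)$ never occurs.

For comparison, the proof in [2] has the following stages:

1. The set $\{0\}\cup\{\lambda>0:\lambda y\le x\}$ is shown to be a closed segment.
2. Rules of calculation for its endpoint are transferred to $c$ (Proposition 3.1 there).
3. The inequality $c(x,y)y\le x$ is proved for $c(x,y)>0$ (Proposition 3.2 there).
4. The inequality $c(x,y)f(y)\le f(x)$ is deduced (Theorem 3.3 there).
5. Equality in (2) is checked in the cases $f\equiv0$, $\ 0<f(x)<+\infty$, $\ f(x)=0$ and $f(x)=+\infty$.

In the proof above, stages 1 and 3 disappear. Stage 2 is replaced by (4), and stages 4 and 5 by (5).

The next example shows that stages 1 and 3 are not implicit in our argument, since they can fail under our hypotheses.

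**Example 3.3.** Give $C=\mathbb R^2_{++}$ the lexicographic order, which satisfies Assumption 2.1. For $x=(1,1)$, $y=(1,2)$ and $\lambda>0$, one has $\lambda y\le x$ exactly when $\lambda<1$. The segment of multipliers is not closed, and $c_y(x)y=y\not\le x$. Theorem 3.1 nevertheless applies.

Assumption 2.1 itself cannot be omitted.

**Example 3.4.** On $C=\mathbb R_{++}$, take the partial order whose only relation between distinct points is that $1$ precedes $2$. Then (1) gives $c_1(2)=1$ and $c_1(3/2)=0$. Thus the elementary function $c_1$ is not co-radiant.

The theorem also yields the characterization of ICR functions in [2, Proposition 3.8] by means of the *lower support set*
$$\operatorname{supp}_lf:=\{(y,\alpha)\in C\times\mathbb R_{++}:\alpha c_y\le f\}.$$

**Corollary 3.5.** *A function $f:C\to[0,+\infty]$ is ICR exactly when $\operatorname{supp}_lf=\operatorname{hypo}^+f$.*

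**Proof.** Since $c_y(y)=1$, we always have $\operatorname{supp}_lf\subseteq\operatorname{hypo}^+f$, and the inequality $\le$ always holds in (2) for $S=\operatorname{hypo}^+f$. The opposite inequality says precisely that $\operatorname{hypo}^+f\subseteq\operatorname{supp}_lf$. Now apply Theorem 3.1. □

## 4. The infimal generator approach

For $x,y\in C$ put

$$d_y(x):=\inf\{\mu\ge1:x\le\mu y\}.$$

The following statement is [2, Theorem 4.5], under the weaker hypotheses of Section 2.

**Theorem 4.1.** *Let $f:C\to[0,+\infty]$. Then $f$ is ICR if and only if, for some $T\subseteq C\times\mathbb R_{++}$,*

$$f(x)=\inf_{(y,\alpha)\in T}\alpha d_y(x)\qquad(x\in C). \tag{6}$$

*In that case one may take $T=\operatorname{epi}^+f$.*

**Proof.** The right-hand side of (6) is the infimum of

$$W_T(x):=\{\mu\alpha:(y,\alpha)\in T,\ \mu\ge1,\ x\le\mu y\}.$$

For $x\le x'$ and $s\ge1$, transitivity gives $W_T(x')\subseteq W_T(x)$, and Assumption 2.1 gives $sW_T(x)\subseteq W_T(sx)$. Taking infima shows that every function of the form (6) is ICR.

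Conversely, let $f$ be ICR and $T=\operatorname{epi}^+f$. Each element $\mu\alpha$ of $W_T(x)$ satisfies $f(x)\le f(\mu y)\le\mu f(y)\le\mu\alpha$. Each $\beta\in\mathbb R_{++}$ with $\beta\ge f(x)$ arises from $(y,\alpha)=(x,\beta)$ and $\mu=1$. Hence $W_T(x)=\{\beta\in\mathbb R_{++}:\beta\ge f(x)\}$, whose infimum is $f(x)$. □

## 5. Polarity between sets

Following [2], we associate with $U\subseteq C\times\mathbb R_{++}$ its *left* and *right polar sets*

$$U^l:=\{(x,\beta)\in C\times\mathbb R_{++}:\alpha c_y(x)\le\beta\ \text{ for all }(y,\alpha)\in U\},$$

$$U^r:=\{(y,\alpha)\in C\times\mathbb R_{++}:\alpha c_y(x)\le\beta\ \text{ for all }(x,\beta)\in U\},$$

and its *sections* $U_\alpha:=\{y\in C:(y,\alpha)\in U\}$ for $\alpha\in\mathbb R_{++}$.

We call $U$ *hypographical* (*epigraphical*) if it is the positive hypograph (epigraph) of a function $C\to[0,+\infty]$. It is *radiant* if $tU\subseteq U$ for all $t\in(0,1]$, and *co-radiant* if $sU\subseteq U$ for all $s\ge1$. A subset of $C$ is *normal* (*co-normal*) if it contains every point of $C$ lying below (above) one of its points.

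We now recover [2, Theorem 5.5] under the hypotheses of Section 2.

**Theorem 5.1.** *For every $U\subseteq C\times\mathbb R_{++}$:*

*(1) $U=U^{lr}$ exactly when $U$ is hypographical, radiant and has co-normal sections.*

*(2) $U=U^{rl}$ exactly when $U$ is epigraphical, co-radiant and has normal sections.*

**Proof.** Let $f_U$ and $g_U$ be the functions defined by the right-hand sides of (2) and (6), with $S=T=U$. Both are ICR, and $U^l=\operatorname{epi}^+f_U$ by definition.

The inequality $\alpha c_y(x)\le\beta$ means that $\lambda\alpha\le\beta$ for all $\lambda\in(0,1]$ with $\lambda y\le x$. On setting $\mu=1/\lambda$ and using Assumption 2.1, this becomes $\alpha\le\beta d_x(y)$. Therefore $U^r=\operatorname{hypo}^+g_U$.

Thus every right polar set is the positive hypograph of an ICR function, and every left polar set is the positive epigraph of one. Moreover, for an ICR function $f$, Theorems 3.1 and 4.1 give

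$$(\operatorname{hypo}^+f)^l=\operatorname{epi}^+f,\qquad(\operatorname{epi}^+f)^r=\operatorname{hypo}^+f.$$

So the solutions of $U=U^{lr}$ are exactly the positive hypographs of ICR functions, and the solutions of $U=U^{rl}$ are exactly their positive epigraphs.

It remains to express the ICR property in terms of these sets. A function $f:C\to[0,+\infty]$ is increasing if and only if the sets $\{f\ge\alpha\}$, $\alpha\in\mathbb R_{++}$, are all co-normal, and also if and only if the sets $\{f\le\alpha\}$ are all normal. Radiance of $\operatorname{hypo}^+f$ says that $\alpha\le f(y)$ implies $t\alpha\le f(ty)$ for $t\in(0,1]$. Co-radiance of $\operatorname{epi}^+f$ says that $f(y)\le\alpha$ implies $f(sy)\le s\alpha$ for $s\ge1$. As $\alpha$ ranges over $\mathbb R_{++}$, each of these two conditions is equivalent to the co-radiance of $f$. □
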